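# State Regularity of Critics with Multi-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for actor-critic methods with a linear critic usually assume linearly independent features. For deep critics, Tian, Paschalidis and Olshevsky replace this with *state regularity*: critics with different weights must have proportionally different value vectors. We determine when a deep network has this property. Consider a tanh network of any fixed depth, with width $m$, input dimension $d$ and $p$ weights, where $m$ and $d$ are polynomially related. We show that, on $O(p\log p)$ random inputs, the mean squared difference of two critics is at least $c/p$ times the squared distance between their weights. This holds simultaneously for all pairs in a ball of radius $\min\{m,d\}^{1/2-\kappa}$ around a Gaussian initialization, for any fixed $\kappa>0$. The order $1/p$ is optimal, and the number of inputs is optimal up to the logarithm. With two or more hidden layers, the exponent $1/2$ cannot be increased and the bound fails at every superpolynomial width.

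## 1 Introduction

*Actor-Critic (AC)* methods improve a policy while a second model, the critic, estimates its value by *Temporal Difference (TD)* learning. The critic is judged by its values but updated through its weights, so an analysis needs some way to pass between the two. For a linear critic, this is supplied by linear independence of the features (Wu et al. (2020); Olshevsky & Gharesifard (2022); Chen & Zhao (2022)).

Tian et al. (2023) analyzed single-timescale AC with a critic of arbitrary depth, projected onto a ball around its initialization. Their replacement for linear independence is the state regularity condition (Assumption 2.7 there)

$$\|Q(w)-Q(\hat w_\theta)\|\ge\lambda'\|w-\hat w_\theta\|. \tag{1}$$

Here $Q(w)$ lists the values of the critic on all state-action pairs, and $\hat w_\theta$ is a weight vector approximating the value of policy $\theta$. They motivate (1) by noting that states usually far outnumber weights, and that two given networks are unlikely to agree on a random state.

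This leaves a natural question: *does a deep critic actually satisfy (1) on its projection ball, and if so, with what constant and how many states?* An argument for two given networks does not settle it. The ball contains a continuum of pairs, and the MDP can select the worst one.

Much is known about whether a network determines its weights. Sussmann (1992) and Fukumizu (1996) treated one hidden layer, and Fefferman (1994) and Vlačić & Bölcskei (2021) treated deep networks. These results are qualitative, and a stable inverse does not exist in general (Petersen et al. (2021)). Recently, Grohs & Trödler (2026) proved that almost every choice of $2p+1$ inputs gives uniform-norm Lipschitz stability for deep tanh networks, on compact sets of regular parameters.

Explicit constants were obtained by Zhong et al. (2017) for one hidden layer with $m\le d$. For deep networks, Fiedler et al. (2021) stably recover certain products of the weight matrices. Amari et al. (2019) argue in a mean-field approximation that the Fisher matrix of a random deep network is entrywise close to block diagonal, and point out that this does not control its inverse.

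Table 1: Results relating the values of a network to its weights.

| Reference | Hidden layers | Weights covered | Inputs | Constant |
| --- | --- | --- | --- | --- |
| Fefferman (1994); Vlačić & Bölcskei (2021) | Any | Nondegenerate, up to symmetry | All | Qualitative |
| Zhong et al. (2017) | One, $m\le d$ | Near one point | Random | Depends on conditioning of the weights |
| Grohs & Trödler (2026) | Any | Compact regular sets | $2p+1$ generic | Depends on set and inputs |
| Tian et al. (2023) | Any | Ball of constant radius | Unspecified | Assumed |
| This paper | Any | All pairs within radius $\min\{m,d\}^{1/2-\kappa}$ | $O(p\log p)$ random | $\Theta(1/p)$ in mean square |

Our main contribution is a proof of state regularity with a constant of optimal order. To our knowledge, no earlier result gives the order of this constant for deep networks, either on the projection ball or at its center. We also show that each of our three size restrictions, on the states, the width and the radius, is essentially necessary.

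The main tool is a family of test functions that isolate individual neurons with arbitrarily high polynomial accuracy. These let us invert the network one layer at a time. They also show that the difference of two critics has all its moments comparable, like a polynomial of bounded degree. This second fact is why so few states suffice.

## 2 Preliminaries

We first fix the network, the states and the quantity to be estimated.

### 2.1 Parameterized Value Function

Each state-action pair is represented by a unit vector $x\in\mathbb R^d$, with $d\ge2$. The critic has $K$ hidden layers of width $m$:

$$x^{(0)}=x,\qquad h^k=w^{(k)}x^{(k-1)},\qquad x^{(k)}=\frac{1}{\sqrt m}\sigma(h^k),\qquad Q(x,w)=b^Tx^{(K)}.$$

This is the output scaling of Liu et al. (2020). The formula displayed in Tian et al. (2023) has one more factor $m^{-1/2}$, which would divide all squared value differences below by $m$.

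The vector $w$ collects the $p=md+(K-1)m^2$ entries of $w^{(1)},\dots,w^{(K)}$. We write $\|\cdot\|$ for Euclidean and Frobenius norms. The projection ball is

$$W=\{w:\|w-w_0\|\le R\},\qquad R>0.$$

**Assumption 2.1** (Initialization). *The entries of $w_0$ are independent $N(0,1)$ variables, and $b\in\{-1,1\}^m$ is fixed.*

**Assumption 2.2** (Activation). *The function $\sigma$ is odd and smooth, and it and each of its derivatives are bounded. There are bounded continuous functions*

$$e_0=1,\quad e_1=\sigma,\quad e_2=\sigma',\quad e_3,\ \dots$$

*such that the functions $t^\ell e_j(t)$, $\ell,j\ge0$, are linearly independent, and their span is closed under products and contains every derivative of $\sigma$.*

This holds for $\tanh$, $\sin$ and $\operatorname{erf}$. For the first two, take the functions $\sigma^i(\sigma')^j$ with $i\in\{0,1\}$ and $j\ge0$. The closure properties follow from the usual identities. These functions are independent over $\mathbb R$ by parity. They also share a real or imaginary period, and translating a relation by multiples of that period shows that they are independent over the polynomials.

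For $\operatorname{erf}$, take all $\sigma^i(\sigma')^j$ with $i,j\ge0$. Here $\sigma''=-2t\sigma'$, and $t,\sigma,\sigma'$ are algebraically independent by Liouville's theorem that $\operatorname{erf}$ is not elementary.

Throughout, $d_*=\min\{m,d\}$.

**Assumption 2.3** (Width and radius). *For a fixed $\kappa\in(0,1/2)$,*

$$m^\kappa\le d\le m^{1/\kappa},\qquad R\le d_*^{1/2-\kappa}.$$

We fix $K,\sigma,\kappa$ and let $m\to\infty$. "With high probability" means with probability tending to one. Constants may depend on $K,\sigma,\kappa$ and on fixed parameters named in a statement, but never on $m,d,R$ or the number of states.

### 2.2 State Regularity

Let $\nu$ be the uniform distribution on the unit sphere. We write $\langle f\rangle=\int f\,d\nu$, and $\|f\|_q$ for the $L^q(\nu)$ norm of a scalar or vector-valued function.

**Assumption 2.4** (Random states). *The $N$ state-action pairs are represented by independent samples $x_1,\dots,x_N$ from $\nu$, independent of $w_0$.*

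With $Q(w)=(Q(x_n,w))_{n\le N}$, define the *regularity constant*

$$\Lambda=\inf_{w\ne w'\in W}\frac{\|Q(w)-Q(w')\|^2}{N\|w-w'\|^2}.$$

Then $\sqrt{N\Lambda}$ is the largest $\lambda'$ for which (1) holds on $W$ regardless of where the targets $\hat w_\theta\in W$ lie.

### 2.3 The Norm Used in TD Learning

Let $P_\theta$ be the state-action transition matrix of a policy. Let $\mu_\theta$ be a stationary distribution, with smallest entry $\mu_{\min}$. Write $\|f\|_\mu^2=\sum_n\mu(n)f(n)^2$, and set

$$\|f\|_{\rm Dir}^2=\frac12\sum_{n,n'}\mu_\theta(n)P_\theta(n'|n)\big(f(n')-f(n)\big)^2,\qquad \mathcal N_\theta(f)=(1-\gamma)\|f\|_{\mu_\theta}^2+\gamma\|f\|_{\rm Dir}^2,$$

where $\gamma$ is the discount factor. The form $\mathcal N_\theta$ measures the progress of TD learning (Ollivier (2018); Liu & Olshevsky (2021)). We denote by $g_\theta\ge0$ the largest constant such that $\|f\|_{\rm Dir}^2\ge g_\theta\operatorname{Var}_{\mu_\theta}(f)$ for all $f$.

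## 3 Our Main Results

**Theorem 3.1.** *Under Assumptions 2.1–2.4, there are constants $c,C>0$ such that, if $N\ge Cp\log p$, then with high probability*

$$\frac cp\le\Lambda\le\frac Cp.$$

*Moreover, for all $w,w'\in W$,*

$$\min_{\tau\in\mathbb R}\frac1N\|Q(w)-Q(w')-\tau\mathbf 1\|^2\ge\frac cp\|w-w'\|^2. \tag{2}$$

This follows from two facts about the network on the whole sphere.

**Theorem 3.2.** *Suppose Assumptions 2.1–2.3 hold, and fix $2\le q<\infty$. There are constants $c,C_q>0$ such that, with high probability, the following hold for all $w,w'\in W$, where $H=Q(\cdot,w)-Q(\cdot,w')$.*

1. *(Stable inversion) $\operatorname{Var}_\nu(H)\ge c\|w-w'\|^2/p$.*
2. *(Moment comparison) $\|H-\tau\|_q\le C_q\|H-\tau\|_2$ for every $\tau\in\mathbb R$.*

The next result shows how little room there is for improvement.

**Proposition 3.3.** *Suppose Assumptions 2.1 and 2.2 hold.*

*a. (Constant and number of states) Let $R\le\sqrt m$. With high probability, for every finite set of unit inputs, every distribution $\mu$ on it and every $\hat w\in W$,*

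$$\inf_{w\in W\setminus\{\hat w\}}\frac{\|Q(w)-Q(\hat w)\|_\mu^2}{\|w-\hat w\|^2}\le\frac Cp.$$

*The infimum is zero if $N<p$.*

*b. (Width) Let $K\ge2$ and let Assumption 2.4 hold, with any $N$ and $R$. If $\log m/\log d\to\infty$, then $p\Lambda\to0$ in probability. If $d$ is fixed, then $m^A\Lambda\to0$ in probability for every $A$.*

*c. (Radius) If $K\ge2$ and $R\ge2\sqrt{d_*}$, then $\Lambda=0$ with high probability, for every set of inputs.*

For AC, Theorem 3.1 takes the following form.

**Corollary 3.4.** *On the event of Theorem 3.1, for every MDP on these state-action pairs, every policy and all $w,w'\in W$,*

$$\mathcal N_\theta\big(Q(w)-Q(w')\big)\ge c\,(1-\gamma+\gamma g_\theta)\,\frac{N\mu_{\min}}{p}\,\|w-w'\|^2.$$

We now relate these statements to earlier work in more detail.

- **Meaning for actor-critic.** Corollary 3.4 is the inequality that Tian et al. (2023) derive from state regularity in their Lemma C.3. It holds even if the MDP is chosen after seeing $w_0$. When $N\mu_{\min}$ and $g_\theta$ are bounded below, its constant is of order $1/p$, uniformly in $\gamma$. Since $\mathcal N_\theta(f)\le2\|f\|_{\mu_\theta}^2$, Proposition 3.3a shows that no MDP does better. Thus their assumption can be satisfied, but the constant $\lambda_{\min}$ in their analysis must depend on the width.

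- **Uniformity over the ball.** Letting $w'\to w$ shows that the smallest eigenvalue of the Fisher matrix $\langle\nabla_wQ\,\nabla_wQ^T\rangle$ is of order $1/p$ at every point of $W$. Combining a bound at $w_0$ with the $\tilde O(m^{-1/2})$ Hessian estimate of Liu et al. (2020) would only reach a radius of about $\sqrt{m/p}$, which tends to zero.

- **Relation to NTK theory.** Lower bounds on the neural tangent kernel, such as those of Nguyen et al. (2021), concern $N\le p$ and show that the Jacobian is onto. State regularity concerns $N\ge p$ and requires it to be one-to-one.

- **Scope.** We do not track the dependence of the constants on depth. Assumption 2.2 excludes activations that are not odd, such as GeLU. We do not address the other assumptions of Tian et al. (2023), in particular the smoothness of $\theta\mapsto\hat w_\theta$.

## 4 Tools in Our Analysis

### 4.1 Test Functions with Vanishing Moments

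Two random inputs have nearly orthogonal representations in every layer. Hence a function of one neuron whose first $r$ Gaussian moments vanish has correlation about $d_*^{-r/4}$, or less, with any bounded function that does not involve that neuron's weights. Near-orthogonality of high-degree components is familiar from random feature models (Ghorbani et al. (2021); Nguyen et al. (2021)).

We take $r$ large enough to handle all bounded-degree polynomials in the lower neurons at once. The coefficients of these polynomials may then depend arbitrarily on $w_0$, $w$ and $w'$. This is how we obtain uniformity over $W$.

### 4.2 Moment Comparison and the Small-Ball Method

Bonami (1970) showed that polynomials of bounded degree in independent signs have comparable moments. We prove a version for polynomials in the neurons of a random deep network. These neurons are dependent, since they may far outnumber the input coordinates.

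Moment comparison implies that any two critics differ noticeably on a constant fraction of the sphere. We then pass to finitely many states by counting, following the small-ball method of Mendelson (2015).

## 5 Conclusion

Deep critics with activations such as tanh satisfy state regularity on random high-dimensional states, with a mean-square constant of order $1/p$. About $p\log p$ states suffice, the width can be any fixed power of the input dimension, and the radius can almost reach $\sqrt{\min\{m,d\}}$. We leave open whether the logarithm can be removed, and whether the radius can be a small constant multiple of $\sqrt{\min\{m,d\}}$.

# A Sketch of Proof

*Step 1: Reduction to polynomials.* Appendix B shows that every critic in $W$ is extremely close to a bounded-degree polynomial in fixed functions of the initial neurons. It also proves the decorrelation estimate of Section 4.1.

*Step 2: Analysis of these polynomials.* Appendix C expands such a polynomial in the neurons of its top layer. Test functions bound the coefficients of the terms involving the most neurons. Removing these terms and inducting gives moment comparison.

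*Step 3: Inversion and sampling.* Appendix D uses the coefficient bound to show that the change in one layer controls both the change in its weights and the change in the layer below. This gives Theorem 3.2, and a covering argument gives Theorem 3.1.

Appendix E proves Proposition 3.3.

# B Auxiliary Lemmas

Assumptions 2.1–2.3 are in force in Appendices B–D, and $m$ is always sufficiently large. "Polynomially bounded" means at most $m^B$ for a constant $B$.

For nonnegative quantities $X,Y$ indexed by a family, we write $X\preceq Y$ if, for every $A$, there is a constant $C$ such that, with high probability,

$$X\le CY+m^{-A}\quad\text{for all members of the family at once.}$$

Because $A$ is arbitrary, this relation is transitive. It is also preserved by fixed positive powers, polynomially bounded factors, and sums over polynomially many members. If $X\ge1/p$, the error term can be absorbed into $X$.

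We use the following known facts.

- **(F1)** A mean-zero $L$-Lipschitz function on the sphere satisfies $\|f\|_q\le C_qL/\sqrt d$. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $2e^{-ct^2/L^2}$. An $m\times n$ standard Gaussian matrix has expected operator norm at most $\sqrt m+\sqrt n$ (Vershynin (2018), Chapters 5 and 7).
- **(F2)** A polynomial of degree at most $D$ on the sphere satisfies $\|f\|_q\le(q-1)^{D/2}\|f\|_2$ for $q\ge2$ (Beckner (1992)).
- **(F3)** A polynomial of degree at most $n$ in independent copies of a fixed two-valued variable has $L^q$ norm at most $C_{n,q}$ times its $L^2$ norm (O'Donnell (2014), Chapter 10).

## B.1 Properties of the Neural Network

We treat the output as layer $K+1$, with $h^{K+1}=Q$ and fixed weights $w^{(K+1)}=b^T$. Accordingly, directions $U\in\mathbb R^p$ have $U^{(K+1)}=0$. Write

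$$z^k=h^k(\cdot,w_0),\qquad y^k=x^{(k)}(\cdot,w_0),\qquad \Delta^k(w)=h^k(\cdot,w)-z^k.$$

Let $\Omega_0$ be the event that $\|w_0^{(1)}\|_{\rm op}\le3\sqrt{\max\{m,d\}}$ and that, for $2\le k\le K$, the matrix $w_0^{(k)}$ has operator norm at most $3\sqrt m$ and all column norms at least $\frac34\sqrt m$. By (F1), $\Omega_0$ has high probability for any $d$.

**Lemma B.1.** *On $\Omega_0$, for all unit $x$, unit $U$, $k\le K+1$ and $w,w'\in W$,*

$$\|\partial_Uh^k(x,w)\|\le C,\qquad \|\partial_Uh^k(x,w)-\partial_Uh^k(x,w')\|\le C\|w-w'\|.$$

*Here Assumption 2.3 can be replaced by $R\le\sqrt m$.*

*Proof.* We have $\partial_Uh^1=U^{(1)}x$ and

$$\partial_Uh^{k+1}=U^{(k+1)}x^{(k)}+\frac{w^{(k+1)}}{\sqrt m}\operatorname{diag}\big(\sigma'(h^k)\big)\,\partial_Uh^k. \tag{3}$$

Since $\|x^{(k)}\|\le\sup|\sigma|$ and $\|w^{(k+1)}\|_{\rm op}\le4\sqrt m$, the first bound follows by induction. It shows that $h^k$ is $C$-Lipschitz in $w$. Inductively, each factor in (3) is then bounded and $C$-Lipschitz in $w$, which gives the second bound. $\square$

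**Lemma B.2.** *Let $\delta=\kappa^2$ and fix $q\ge2$. For $k\le K$:*

*a. On $\Omega_0$, $\sup_{w\in W}\|\Delta^k(w)\|_q\le C_qm^{-\delta}$.*

*b. With high probability, $\max_i\|z_i^k\|_q\le C_q$.*

*Proof.* Under the operator norm bounds on layers below $k$, the map $y^{k-1}$ is odd and $C\sqrt{d/d_*}$-Lipschitz in $x$. By (F1),

$$\|u^Ty^{k-1}\|_q\le C_q\|u\|/\sqrt{d_*}\quad\text{for all }u. \tag{4}$$

Let $V=w-w_0$. Applying (4) to each row and using Minkowski's inequality in $L^{q/2}$,

$$\|V^{(k)}y^{k-1}\|_q\le C_qR/\sqrt{d_*}\le C_qm^{-\delta}.$$

Now $\Delta^1=V^{(1)}x$ and $\Delta^{k+1}=V^{(k+1)}y^k+w^{(k+1)}(x^{(k)}-y^k)$. The last term has norm at most $C\|\Delta^k\|$ at each $x$. Induction proves part a.

For part b, condition on lower layers satisfying the operator norm bounds. The map $u\mapsto\|u^Ty^{k-1}\|_q$ has Gaussian mean at most $C_q$, because $y^{k-1}$ is bounded. By (4), it is $C_q/\sqrt{d_*}$-Lipschitz. It therefore exceeds its mean by one with probability at most $2e^{-cd_*}$. A union bound over the rows finishes the proof. $\square$

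Define $v_1=1$ and $v_{k+1}=\mathbb E\,\sigma(\sqrt{v_k}Z)^2>0$, where $Z\sim N(0,1)$. For independent $x,x'\sim\nu$, let $\Sigma_k$ be the $2\times2$ Gram matrix of $y^{k-1}(x)$ and $y^{k-1}(x')$.

**Lemma B.3.** *For every $q\ge2$ and $k\le K$, $\mathbb E\|\Sigma_k-v_kI\|^q\le C_qd_*^{-q/2}$, where the expectation is over $w_0,x,x'$.*

*Proof.* For $k=1$, apply (F1) to $x^Tx'$. Given the inputs and the lower layers, the pairs $(z_i^k(x),z_i^k(x'))$ are independent with law $N(0,\Sigma_k)$. Thus $\Sigma_{k+1}$ is an average of $m$ bounded independent matrices. By Hoeffding's inequality, it is within $C_q/\sqrt m$ in $L^q$ of its conditional mean $\Phi(\Sigma_k)$.

The map $\Phi$ is bounded, and it is smooth near $v_kI$. Since $\sigma$ is odd, $\Phi(v_kI)=v_{k+1}I$. Hence $\|\Phi(\Sigma)-v_{k+1}I\|\le C\|\Sigma-v_kI\|$, which completes the induction. $\square$

## B.2 Polynomials in the Neurons

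For integers $0\le k\le K$ and $D\ge1$, consider the functions

$$1,\qquad\text{the coordinates of }x,\qquad e_j(z_i^{k'})\quad(k'\le k,\ i\le m,\ j\le D).$$

A *monomial* is a product of at most $D$ of them. Let $\mathcal P_k(D)$ be the set of linear combinations of monomials whose absolute coefficients sum to at most $m^D$. This is a compact convex set depending only on the first $k$ layers of $w_0$. On $\Omega_0$, every $z_i^{k+1}$ lies in $\mathcal P_k(B)$ for a constant $B$.

Call a family of functions *$k$-approximable* if the following hold on $\Omega_0$:

- The supremum norms of its members are uniformly polynomially bounded.
- For every $A,q$, there is a constant $D$ such that each member is within $m^{-A}$ of $\mathcal P_k(D)$ in $L^q(\nu)$.

This property is preserved by linear combinations whose absolute coefficients have a polynomially bounded sum. By convexity, it is preserved by averages. It is also preserved by products, because

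$$\|fg-\tilde f\tilde g\|_q\le\|f\|_\infty\|g-\tilde g\|_q+\|\tilde g\|_{2q}\|f-\tilde f\|_{2q}.$$

**Lemma B.4.** *For $1\le k\le K+1$, the functions $h_i^k(\cdot,w)$ and $\partial_Uh_i^k(\cdot,w)$, over all $i$, $w\in W$ and unit $U$, form a $(k-1)$-approximable family.*

*Proof.* For $k=1$ they are linear in $x$. Suppose the claim holds for some $k\le K$. Then $\Delta_i^k(w)$ is $(k-1)$-approximable. By Assumption 2.2, each fixed derivative $\sigma^{(j)}(z_i^k)$ is a finite combination of terms $(z_i^k)^\ell e_{j'}(z_i^k)$, so it is $k$-approximable.

For $j\in\{0,1\}$ and any fixed $n$, Taylor's theorem and Lemma B.2a give

$$\Big\|\sigma^{(j)}(h_i^k)-\sum_{\ell<n}\frac{\sigma^{(j+\ell)}(z_i^k)}{\ell!}(\Delta_i^k)^\ell\Big\|_q\le C\|\Delta^k\|_{nq}^n\le Cm^{-\delta n}.$$

The sum is $k$-approximable, and $n$ is arbitrary. Hence the bounded functions $\sigma(h_i^k)$ and $\sigma'(h_i^k)$ are $k$-approximable. The definition of $h^{k+1}$ and (3) now give the claim for $k+1$. $\square$

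## B.3 Decorrelation of a Neuron

Fix a layer $1\le k\le K$. A Borel function $\psi$ of polynomial growth is *$r$-null* if

$$\mathbb E[\psi(Z)Z^\ell]=0\quad\text{for }0\le\ell<r,\qquad Z\sim N(0,v_k).$$

**Lemma B.5.** *For every $D,A$, there is $r=r(D,A)$ with the following property. Let $\Psi$ be any fixed finite set of Borel functions of polynomial growth. With high probability,*

$$\Big|\Big\langle f\prod_{i\in S}\psi_i(z_i^k)\Big\rangle\Big|\le m^{-A}$$

*for all $f\in\mathcal P_{k-1}(D)$, all sets $S$ of at most $D$ neurons, and all choices of $\psi_i\in\Psi$ of which at least one is $r$-null.*

Note that $r$ does not depend on $\Psi$. We may therefore choose $\Psi$ after $r$.

*Proof.* Let $\psi$ be $r$-null, and put $\Gamma(\Sigma)=\mathbb E[\psi(Z)\psi(Z')]$ for $(Z,Z')\sim N(0,\Sigma)$. This function is bounded on bounded sets and smooth near $v_kI$.

A derivative of order $j$ of the Gaussian density with respect to $\Sigma$, evaluated at $v_kI$, is that density times a polynomial of degree at most $2j$. If $j<r$, each term of this polynomial has degree less than $r$ in at least one variable. Since the two variables are independent at $v_kI$, all derivatives of $\Gamma$ of order less than $r$ vanish there. On the bounded range of $\Sigma_k$, we conclude that

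$$|\Gamma(\Sigma_k)|\le C\|\Sigma_k-v_kI\|^r.$$

Now let $f$ be a single monomial, and write the integrand as $\psi(z_i^k)M$ with $\psi$ $r$-null. The function $M$ does not depend on row $i$ of $w_0^{(k)}$. Also $\mathbb E\,M(x)^4\le C$, since monomials are bounded and preactivations are conditionally Gaussian with bounded variance. Integrating over row $i$ first, and then using Cauchy–Schwarz and Lemma B.3,

$$\mathbb E\big\langle\psi(z_i^k)M\big\rangle^2=\mathbb E\big[M(x)M(x')\Gamma(\Sigma_k)\big]\le Cd_*^{-r/2}\le Cm^{-\kappa r/2}.$$

For large $m$, there are at most $m^B$ choices of the monomial, the set $S$ and the functions $\psi_i$, where $B=2D/\kappa+D+1$. Choose $r$ with $\kappa r/2>B+2A+2D$. By Chebyshev's inequality and a union bound, all these integrals have absolute value at most $m^{-A-D}$ with high probability. Summing against the coefficients of $f$ proves the lemma. $\square$

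# C Analysis of Polynomials in the Neurons

Fix a layer $1\le k\le K$ and abbreviate $z_i=z_i^k$. For $\alpha\in\{0,\dots,D\}^m$, let $|\alpha|$ be the size of its support, and put

$$e_\alpha=\prod_{i\in\operatorname{supp}\alpha}e_{\alpha_i}(z_i).$$

We use the same product notation for other sequences of functions. An *expansion of order $n$ and size $D$* is a sum

$$F=\sum_{|\alpha|\le n}f_\alpha e_\alpha,\qquad f_\alpha\in\mathcal P_{k-1}(D). \tag{5}$$

It has $O(m^n)$ terms.

## C.1 The Leading Coefficients

**Lemma C.1.** *For fixed $n\ge1$ and $D$, uniformly over expansions (5),*

$$\sum_{|\alpha|=n}\|f_\alpha\|_2^2\preceq\|F\|_2^2.$$

*The same holds if the coefficients range over a $(k-1)$-approximable family.*

*Proof.* Fix $A$, and take $r=r(2\max\{D,n\},A+2n+2)$ from Lemma B.5.

The finitely many continuous functions $t^\ell e_{j'}(t)$, with $\ell<r$ and $j'\le D$, are linearly independent on some compact interval. Their Gram matrix on that interval, with Gaussian weight, is invertible. We can therefore find bounded functions $\chi_1,\dots,\chi_D$, supported on the interval, such that for $Z\sim N(0,v_k)$,

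$$\mathbb E\big[\chi_j(Z)e_{j'}(Z)Z^\ell\big]=\mathbf 1_{j=j'}\,\mathbb E Z^\ell\qquad(0\le j'\le D,\ 0\le\ell<r).$$

Thus $\chi_je_{j'}-\mathbf 1_{j=j'}$ is $r$-null. Taking $j'=0$ shows that $\chi_j$ is itself $r$-null. Set

$$G=\sum_{|\alpha|=n}f_\alpha\chi_\alpha,\qquad \mathcal E=\sum_{|\alpha|=n}\|f_\alpha\|_2^2.$$

Consider a term $\langle f_\alpha f_\beta\chi_\alpha e_\beta\rangle$ of $\langle FG\rangle$. If $\beta\ne\alpha$, then $|\beta|\le|\alpha|$ implies that $\beta_i\ne\alpha_i$ for some $i\in\operatorname{supp}\alpha$. The factor at that neuron is $r$-null. If $\beta=\alpha$, each of the $n$ factors is one plus an $r$-null function, and we expand their product. Applying Lemma B.5 to the resulting $O(m^{2n})$ terms gives

$$|\langle FG\rangle-\mathcal E|\le m^{-A-1}.$$

In $\langle G^2\rangle$, every term with two different supports has an $r$-null factor. Each support is shared by $D^n$ indices, and the $\chi_j$ are bounded. Hence, for a constant $C_1\ge1$,

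$$\|G\|_2^2\le C_1\mathcal E+m^{-A-1}.$$

Combining these estimates with $2\langle FG\rangle\le C_1\|F\|_2^2+\|G\|_2^2/C_1$ yields

$$\mathcal E\le C_1\|F\|_2^2+3m^{-A-1}.$$

For approximable coefficients, first replace each by an element of $\mathcal P_{k-1}(D')$ within $m^{-A-n}$ in $L^2$, for a suitable constant $D'$. This changes $\sqrt{\mathcal E}$ and $\|F\|_2$ by $O(m^{-A})$, so the same conclusion follows. $\square$

## C.2 Comparison of Moments

**Lemma C.2.** *Fix $n$ and an even $q$. For numbers $c_S\ge0$ indexed by the $n$-element subsets of $\{1,\dots,m\}$,*

$$\sum\nolimits^*c_{S_1}\cdots c_{S_q}\le C\Big(\sum_Sc_S^2\Big)^{q/2},$$

*where the starred sum is over tuples in which no element belongs to exactly one of $S_1,\dots,S_q$.*

*Proof.* Let $\xi_i$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^j\ge1$ for all $j\ge2$. The starred sum is thus at most $\mathbb EX^q$, where $X=\sum_Sc_S\prod_{i\in S}\xi_i$. Since $\mathbb EX^2=2^n\sum_Sc_S^2$, the claim follows from (F3). $\square$

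**Lemma C.3.** *For fixed $0\le k\le K$, $D$ and $q\ge2$, uniformly over $F\in\mathcal P_k(D)$,*

$$\|F\|_q\preceq\|F\|_2.$$

*The same holds for every $k$-approximable family.*

*Proof.* The second statement follows from the first by approximation in $L^q$. It suffices to treat even $q$. We induct on $k$, proving the claim for all $D$ and $q$. The case $k=0$ is (F2).

Let $k\ge1$. In each monomial, group the factors from layer $k$ by neuron. By Assumption 2.2, each group is a finite combination of terms $z_i^\ell e_j(z_i)$. Absorb the powers of $z_i$ into the coefficients. On $\Omega_0$, this writes every $F\in\mathcal P_k(D)$ as an expansion of bounded order and size.

It is therefore enough to treat expansions. We use a second induction on their order $n$, for all sizes $D$. Order zero is the hypothesis for layer $k-1$.

Let $F$ be as in (5), with $n\ge1$. Fix $A$, and take

$$r=r\big(q\max\{D,n\},\ q(A+n+1)+1\big).$$

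Let $\pi_j$ be the projection of $e_j$ onto polynomials of degree less than $r$ in $L^2(N(0,v_k))$. Then $\psi_j=e_j-\pi_j$ is $r$-null. Put

$$G=\sum_{|\alpha|=n}f_\alpha\psi_\alpha.$$

Expand $\langle G^q\rangle$ into its $O(m^{nq})$ terms, indexed by $\alpha^1,\dots,\alpha^q$. If a neuron lies in exactly one of the supports, the term has an $r$-null factor. By Lemma B.5, all such terms together contribute at most $m^{-q(A+1)}$.

By Lemma B.2b and Hölder's inequality, $\|\psi_\alpha\|_{2q}\le C$. Each remaining term is therefore at most $C\prod_{j\le q}\|f_{\alpha^j}\|_{2q}$. Lemma C.2, with $c_S=\sum_{\operatorname{supp}\alpha=S}\|f_\alpha\|_{2q}$, gives

$$\|G\|_q\le C\Big(\sum_{|\alpha|=n}\|f_\alpha\|_{2q}^2\Big)^{1/2}+m^{-A-1}.$$

The hypothesis for layer $k-1$, followed by Lemma C.1, gives

$$\sum_{|\alpha|=n}\|f_\alpha\|_{2q}^2\preceq\sum_{|\alpha|=n}\|f_\alpha\|_2^2\preceq\|F\|_2^2.$$

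Consequently,

$$\|G\|_q\le C\|F\|_2+Cm^{-A-1}. \tag{6}$$

Finally, expand $\psi_\alpha=\prod_i(e_{\alpha_i}-\pi_{\alpha_i})(z_i)$. Every term other than $e_\alpha$ has a polynomial factor, which we absorb into its coefficient. Thus $F-G$ is an expansion of order $n-1$ and of some larger constant size. By the second induction,

$$\|F-G\|_q\le C\|F-G\|_2+m^{-A-1}\le C\big(\|F\|_2+\|G\|_q\big)+m^{-A-1}.$$

Together with (6), this gives $\|F\|_q\le C\|F\|_2+m^{-A}$ for large $m$. For fixed parameters, the two inductions use only finitely many high-probability events. $\square$

# D Analysis of the Critic

For distinct $w,w'\in W$, define

$$U=\frac{w'-w}{\|w'-w\|},\qquad f^k=\frac{h^k(\cdot,w')-h^k(\cdot,w)}{\|w'-w\|}=\int_0^1\partial_Uh^k\big(\cdot,w+t(w'-w)\big)\,dt. \tag{7}$$

By Lemmas B.1 and B.4, on $\Omega_0$ we have $\|f^k(x)\|\le C$, and the coordinates $f_i^k$ form a $(k-1)$-approximable family. All estimates below are uniform in $w,w'$.

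## D.1 Inverting One Layer

**Lemma D.1.** *For $1\le k\le K$ and every row $j$ of layer $k+1$,*

$$\mathcal E_j:=\sum_{i=1}^m\Big[\big(U_{ji}^{(k+1)}\big)^2+\big(w_{ji}^{(k+1)}\big)^2\|f_i^k\|_2^2\Big]\preceq m\operatorname{Var}_\nu(f_j^{k+1}).$$

*Proof.* Drop the layer index from $U$ and $w$. We have the exact identity

$$\sqrt m\,f_j^{k+1}=\sum_i\big[U_{ji}\,\sigma(h_i^k(w'))+w_{ji}f_i^k\,s_i\big],\qquad s_i=\int_0^1\sigma'\big((1-t)h_i^k(w)+th_i^k(w')\big)\,dt.$$

Write the right side as $F_0+F_1$, where

$$F_0=\sum_i\big[U_{ji}\,e_1(z_i^k)+w_{ji}f_i^k\,e_2(z_i^k)\big].$$

The function $F_0-\langle F_0\rangle$ is an expansion of order one with approximable coefficients. By Lemma C.1, $\mathcal E_j\preceq\operatorname{Var}_\nu(F_0)$.

Let $\rho(x)=\|\Delta^k(w)(x)\|+\|\Delta^k(w')(x)\|$. Since $\sigma$ and $\sigma'$ are Lipschitz, Cauchy–Schwarz gives the pointwise bound

$$F_1^2\le C\rho^2\sum_i\big[U_{ji}^2+w_{ji}^2(f_i^k)^2\big].$$

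The right side is polynomially bounded. By Lemma B.2a, $\nu(\rho^2>m^{-\delta})\le C_qm^{-q\delta/2}$ for every $q$. Splitting the integral according to this event gives $\|F_1\|_2^2\preceq m^{-\delta}\mathcal E_j$. Hence

$$\mathcal E_j\preceq m\operatorname{Var}_\nu(f_j^{k+1})+m^{-\delta}\mathcal E_j.$$

For large $m$, the last term is absorbed into the left side. $\square$

## D.2 Proof of Theorem 3.2

On $\Omega_0$, for $1\le k<K$, every column of $w^{(k+1)}$ has norm at least $\frac34\sqrt m-R\ge\frac12\sqrt m$. Summing Lemma D.1 over the rows gives

$$\frac{\|U^{(k+1)}\|^2}{m}+\|f^k\|_2^2\preceq\|f^{k+1}\|_2^2\qquad(1\le k<K).$$

At the output, $b_i^2=1$, so the same lemma gives $\|f^K\|_2^2\preceq m\operatorname{Var}_\nu(f^{K+1})$. At the input, $\|f^1\|_2^2=\|U^{(1)}\|^2/d$. Chaining these estimates and using $\|U\|=1$,

$$\frac1p\le\frac{\|U^{(1)}\|^2}{md}+\sum_{k=2}^K\frac{\|U^{(k)}\|^2}{m^2}\preceq\operatorname{Var}_\nu(f^{K+1}).$$

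Since $p$ is polynomially bounded, we can choose $A$ with $m^{-A}\le1/(2p)$. This proves part 1.

For part 2, let $F=f^{K+1}$. The functions $F-\langle F\rangle$ are $K$-approximable, so Lemma C.3 gives

$$\|F-\langle F\rangle\|_q\preceq\|F-\langle F\rangle\|_2.$$

By part 1, the right side is at least $\sqrt{c/p}$, which absorbs the error term. For any $\tau$, both $\|F-\langle F\rangle\|_2$ and $|\langle F\rangle-\tau|$ are at most $\|F-\tau\|_2$. The triangle inequality and rescaling finish the proof. $\square$

## D.3 Proof of Theorem 3.1

Condition on an initialization in $\Omega_0$ for which Theorem 3.2 holds with $q=4$. Let $L$ be a constant bounding all $|f^{K+1}|$, and define

$$\mathcal H=\{f^{K+1}-\tau:\ w\ne w'\in W,\ |\tau|\le L\}.$$

Every $H\in\mathcal H$ satisfies $\|H\|_2^2\ge c/p$ and $\|H\|_4\le C_4\|H\|_2$. Put $\varepsilon=\sqrt{c/(8p)}$. The Paley–Zygmund inequality gives

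$$\nu(|H|\ge2\varepsilon)\ge\nu\big(H^2\ge\tfrac12\|H\|_2^2\big)\ge\frac{1}{4C_4^4}=:c_1.$$

Let $w,w',U,\tau$ vary independently in the integral representation (7), with $\|U\|\le1$. By Lemma B.1, this exhibits $\mathcal H$ as a subset of a $C$-Lipschitz image, in the supremum norm, of a set in $\mathbb R^{3p+1}$ of diameter $O(R+1)$. Hence $\mathcal H$ contains an $\varepsilon$-net with at most

$$\big(C(R+1)/\varepsilon\big)^{3p+1}\le\exp(C'p\log p)$$

elements.

Fix an element $H$ of the net. By Chernoff's inequality, except with probability $e^{-c_1N/8}$, at least $c_1N/2$ of the inputs satisfy $|H(x_n)|\ge2\varepsilon$. If $N\ge Cp\log p$ with $C$ large enough, this holds for the entire net with high probability. Every $H\in\mathcal H$ then satisfies

$$\frac1N\sum_{n=1}^NH(x_n)^2\ge\frac{c_1\varepsilon^2}{2}=\frac{cc_1}{16p}.$$

The empirical mean of $f^{K+1}$ lies in $[-L,L]$, so this proves (2) and the lower bound on $\Lambda$. The upper bound is Proposition 3.3a with uniform $\mu$. $\square$

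## D.4 Proof of Corollary 3.4

For every vector $f$,

$$\mathcal N_\theta(f)\ge(1-\gamma+\gamma g_\theta)\operatorname{Var}_{\mu_\theta}(f)\ge(1-\gamma+\gamma g_\theta)\,\mu_{\min}\min_\tau\|f-\tau\mathbf 1\|^2.$$

Take $f=Q(w)-Q(w')$ and apply (2). $\square$

# E Proof of Proposition 3.3

## E.1 The Constant and the Number of States

On $\Omega_0$, Lemma B.1 shows that the $p\times p$ matrix

$$\sum_n\mu(n)\nabla_wQ(x_n,\hat w)\nabla_wQ(x_n,\hat w)^T$$

has trace at most $C$. Its smallest eigenvalue is therefore at most $C/p$, and it is zero if $N<p$.

Let $U$ be a corresponding unit eigenvector. Even if $\hat w$ lies on the boundary of $W$, one of $\pm U$ is a limit of directions pointing into $W$. Taking difference quotients along these directions proves part a. $\square$

## E.2 The Width

Let $\pi_n$ be the projection of $\sigma$ onto polynomials of degree at most $n$ in $L^2(N(0,1))$, and let $\varepsilon_n^2$ be the squared error. The normalized Hermite coefficients $c_\ell$ of $\sigma$ satisfy

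$$\sum_\ell\ell(\ell-1)\cdots(\ell-j+1)\,c_\ell^2=\mathbb E\,\sigma^{(j)}(Z)^2<\infty.$$

Thus $\varepsilon_n^2\le C_jn^{-j}$ for every $j$.

Choose the largest $n$ with $\binom{n+d}{d}\le m/2$. The functions $\pi_n(z_i^1)$ are polynomials of degree at most $n$ in $x$. Hence the vectors $u$ with $\sum_iu_i\pi_n(z_i^1)=0$ form a subspace of dimension at least $m/2$. Averaging over an orthonormal basis of this subspace gives a unit vector $u$ with

$$\|u^Ty^1\|_2^2\le\frac{2}{m^2}\sum_{i=1}^m\|(\sigma-\pi_n)(z_i^1)\|_2^2.$$

Since $z_i^1(x)\sim N(0,1)$ for every unit $x$, the right side has expectation $2\varepsilon_n^2/m$.

Let $U_j$ be the unit direction that equals $u^T$ in row $j$ of the second layer and vanishes elsewhere. Then

$$\partial_{U_j}Q(x,w_0)=\beta_j(x)\,u^Ty^1(x),\qquad \beta=\partial Q/\partial h^2.$$

On $\Omega_0$, the chain rule gives $\|\beta(x)\|\le C$. So some $j$, chosen from $w_0$ alone, satisfies $\|\partial_{U_j}Q(\cdot,w_0)\|_2^2\le C\|u^Ty^1\|_2^2/m$.

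The constant $\Lambda$ is at most the empirical mean square of this derivative. The inputs are independent of $w_0$, so

$$\mathbb E[\Lambda\mathbf 1_{\Omega_0}]\le C\varepsilon_n^2/m^2.$$

If $\log m/\log d\to\infty$, then $p\le Km^2$ eventually, and $n\to\infty$ because $\binom{n+d}{d}\le(d+1)^n$. If $d$ is fixed, then $n$ is of order $m^{1/d}$. Markov's inequality gives both claims of part b. $\square$

## E.3 The Radius

Suppose $d\le m$. With high probability, some row of $w_0^{(1)}$ has norm less than $2\sqrt d$. Setting this row to zero gives an interior point of $W$. Since $\sigma(0)=0$, the outgoing weights of that neuron can then be varied within $W$ without changing $Q$ on any input.

Suppose $m<d$. With high probability, some column of $w_0^{(2)}$ has norm less than $2\sqrt m$. Setting it to zero gives an interior point at which the incoming weights of the corresponding neuron have no effect on $Q$.

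In both cases $\Lambda=0$, which proves part c. $\square$
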